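\documentclass[11pt]{article}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm,tabularx}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{conjecture}[lemma]{Conjecture}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\G}{{\sf G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Emb}{{\sf Emb}}
\newcommand{\Rec}{{\sf Rec}}
\newcommand{\PCD}{{\sf PC_D}}
\newcommand{\flo}{f_{\rm lo}}
\newcommand{\fhi}{f_{\rm hi}}

\title{Logspace Reducibility From Planted Clique Without Secret Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A logspace reduction recomputes its output whenever that output is read, so a randomized one has to reread random bits that it has no room to store. Mardia \cite{Mar21} took these bits from the input, and thereby proved logspace hardness of Sparse PCA, submatrix detection, and testing almost $k$-wise independence. Except for a restricted range of Sparse PCA, these results assume hardness of partite or hypergraph variants of planted clique in which information about the clique is leaked.
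\begin{quote}
\textit{Does logspace hardness of the ordinary planted clique problem suffice?}
\end{quote}
We show that it does, for all three problems and for every other target of a logspace reduction that rereads polynomially many random bits. It is even enough to assume that \emph{deterministic} logspace algorithms fail, with some inverse polynomial probability, to \emph{recover} planted cliques of size $n^{\alpha}$ for each $\alpha<1/2$. From this we deduce that logspace algorithms with unrestricted access to their random bits detect a planted $k$-clique with advantage at most $k^2/n^{1-o(1)}$. Edge counting matches this bound up to the $n^{o(1)}$ factor. The proof has two parts.
\begin{enumerate}
\item We give a hardness amplification for planted clique that needs so little randomness that the input graph can supply all of it.
\item We use the amplified hardness to build a logspace computable pseudorandom generator with any desired polynomial stretch, which fools algorithms that reread their random bits. The generator covers a graph with many small random subgraphs of bounded independence.
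\end{enumerate}
\end{abstract}

\section{Introduction}

Many statistical problems appear to be computationally hard at signal strengths where they are solvable in principle. Much of the evidence for this comes from reductions from the planted clique problem, in which one must detect a clique on $k$ random vertices of an otherwise uniformly random $n$-vertex graph. No polynomial time algorithm is known for $k=n^{1/2-\delta}$. Hardness in this regime implies hardness of testing almost $k$-wise independence \cite{AAK07}, Sparse PCA \cite{BR13}, submatrix detection \cite{MW15}, and many other problems \cite{BBH18,BB20}.

These implications concern polynomial time. A lower bound for planted clique against logarithmic space is a weaker statement. It might be proved sooner, and it might hold even if the polynomial time conjecture fails. One would like it to have the corresponding consequences for other problems.

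The obstacle is access to randomness. A randomized logspace algorithm sees each random bit once. The instance produced by a reduction is too long to store, and the algorithm for the target problem may read an entry of it many times. Each time, the reduction has to recompute that entry from the same random bits. The composed algorithm therefore needs \emph{multiple access} randomness, and a lower bound in the read-once model does not rule it out.

Mardia \cite{Mar21} dealt with this by using part of the random input as the random tape. Under the ordinary logspace planted clique conjecture, that method provides $o(n^2/k)$ bits, which covers a restricted range of Sparse PCA. The other results of \cite{Mar21} rest on three further conjectures, about $k$-partite planted clique, $k$-partite planted clique with a leaked clique vertex, and hypergraph planted clique with leaked clique vertices. Only the last provides an arbitrary polynomial number of bits, because only there can the input be long enough to contain them. Obtaining more randomness from variants with less leakage is proposed there as an open direction.
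\begin{quote}
\textit{We show that no leakage is needed. The ordinary problem supports any polynomial amount of multiple access randomness, including far more than the length of its input.}
\end{quote}

\section{Our Results and Techniques}

\noindent\fbox{\parbox{0.97\textwidth}{If deterministic logspace algorithms cannot reliably recover planted cliques of size $n^{\alpha}$ for any $\alpha<1/2$, then no randomized logspace algorithm, even one with multiple access randomness, solves Sparse PCA, submatrix detection, or testing almost $k$-wise independence, in the full parameter ranges of \cite{Mar21}.}}

This is Theorem~\ref{thm:three}, and Table~\ref{tab} compares it with \cite{Mar21}. Let $\Rec(\alpha)$ denote the assumption that, for some constant $a$, every deterministic logspace algorithm fails to recover a planted clique of size $\lceil n^\alpha\rceil$ with probability at least $n^{-a}$ for all large $n$. The ordinary conjecture of \cite{Mar21} implies $\Rec(\alpha)$ for all $\alpha<1/2$. The hardness results follow from a theorem about planted clique itself.
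\begin{quote}
(Theorem~\ref{thm:main}, Informal) Under $\Rec(\alpha)$, every multiple access randomized logspace algorithm detects a planted $k$-clique with advantage at most $k^{1/\alpha}/n^{1-o(1)}$.
\end{quote}
In particular, nothing is lost in the exponent. Hardness of deterministic recovery at size $n^\alpha$ gives hardness of multiple access detection at size $n^\beta$ for every $\beta<\alpha$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\textwidth}{|X|X|X|}
\hline
\textbf{Problem} & \textbf{Assumed hard in \cite{Mar21}} (randomized detection) & \textbf{Assumed hard here} (deterministic recovery)\\ \hline
Sparse PCA, restricted range & planted clique & planted clique\\ \hline
Submatrix detection, restricted range & $k$-partite planted clique & planted clique\\ \hline
Submatrix detection & $k$-partite planted clique with clique leakage & planted clique\\ \hline
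Sparse PCA; testing almost $k$-wise independence & hypergraph planted clique with clique leakage & planted clique\\ \hline
\end{tabularx}
\caption{The logspace assumptions from which each problem is shown to be logspace hard.}
\label{tab}
\end{table}

\subsection{Amplifying hardness with randomness from the input}

The parity of a few edge indicators is uniform unless all of these edges lie in the clique. Such parities give $\Omega(N^2)$ random bits from an $N$-vertex instance. We use them to run tests on somewhat smaller graphs. A test can be repeated polynomially often with only logarithmically more randomness, since pairwise independent repetitions suffice.
\begin{quote}
(Lemma~\ref{lem:rare}, Informal) Under $\Rec(\alpha)$, if a logspace test with roughly quadratically many random bits accepts a null graph with probability at most $N^{-c-\kappa}$, then it accepts a planted graph with probability at most $N^{-c}$. The constant $\kappa$ does not depend on the test or on $c$.
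\end{quote}
A test that violates this gives a recovery algorithm. As in \cite{AAK07}, we decide whether a vertex is in the clique by looking for a planted clique among its non-neighbors. As in \cite{HS23,HS24}, we amplify the test by embedding these subgraphs at random positions in larger random graphs.

\textbf{What is still missing:} A graph has only quadratically many bits. Reductions that need more will have to use pseudorandom bits.

\subsection{Stretching the randomness: a generator made of patches}

Planting a clique replaces $\binom k2$ random bits by about $k\log n$ bits that describe its location. This is a tiny saving, and iterating it sequentially until the stretch is polynomial is not known to be possible in logspace. We instead plant about $(n/k)^2$ independent subgraphs in one graph, until every pair of vertices has been overwritten. The result is described by about $n^2/k$ bits, and each edge is found by locating the last subgraph that covers it.

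With cliques this would produce the complete graph. The reason the hybrid argument fails is that a single clique can be detected with advantage about $k^2/n$, which is too large to sum over all the steps. We therefore plant \emph{patches}, which are $k$-vertex graphs with $k$-wise independent edges. A patch still has a description of length $k\cdot\poly(\log n)$.
\begin{quote}
(Lemma~\ref{lem:patch}, Informal) Under $\Rec(\alpha)$, logspace tests with quadratically many random bits detect a planted patch with advantage $n^{-\omega(1)}$.
\end{quote}
Following \cite{NR25}, we smooth the acceptance probability of a test and split it into parts of low and high degree. Bounded independence fools the low degree part exactly. The high degree part is very rarely large on null graphs, and it can be estimated in logspace. By Lemma~\ref{lem:rare} it is then also rarely large on graphs with a patch.

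The hybrid argument now gives a fixed polynomial stretch, and a constant number of compositions gives any polynomial stretch.
\begin{quote}
(Theorem~\ref{thm:prg}, Informal) If $\Rec(\alpha)$ holds for some $\alpha$, there are logspace computable generators of every polynomial stretch that fool multiple access randomized logspace algorithms with negligible error.
\end{quote}
The generator removes the limit on randomness in Lemma~\ref{lem:rare}, and one more embedding argument gives Theorem~\ref{thm:main}.

\subsection{Further discussion}

We do not prove the secret leakage conjectures from the ordinary one. We show that the applications do not need them. Like the conjecture in \cite{Mar21}, our assumption asserts hardness at all large input sizes, so the contrapositive of Theorem~\ref{thm:main} gives a recovery algorithm for infinitely many sizes.

Of the two bottlenecks identified in \cite{Mar21}, access to randomness is removed by Theorem~\ref{thm:transfer} for every reduction from planted clique. The other remains: it is not clear that the linear algebra in reductions such as those of \cite{BBH18,BB20} can be done in logspace.

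\section{Related Work}

\textbf{Planted clique in small space:} The closest work is \cite{Mar21}. We use its framework, its logspace implementations of the three reductions, and its idea of reading multiple access randomness off the input, which builds on \cite{GW02}. The space complexity of recovery above the $\sqrt n$ threshold is studied in \cite{Mar20}. Memory-sample tradeoffs for planted problems, which concern a different model, are studied in \cite{GHPS26}.

\textbf{Hardness amplification for planted clique:} For randomized polynomial time, Hirahara and Shimizu \cite{HS23,HS24} proved that many search and decision forms of the conjecture are equivalent, and that they imply an advantage bound of $k^2/n^{1-o(1)}$. Theorem~\ref{thm:equiv} is a logspace counterpart, and Lemma~\ref{lem:embed} is a version of their sampler property of random embeddings. Nagda and Raghavendra \cite{NR25} determined the optimal advantage up to a factor $1+o(1)$. For each constant $D$, they also built a planted distribution that cannot be detected with advantage $n^{-D}$. The splitting by degree in Lemma~\ref{lem:patch} is their idea. These reductions use polynomially many stored random bits, which is the resource we are trying to obtain. Our contribution is to amplify within the randomness available in the input, to do so for a planted object with a short description, and to turn this into a logspace generator. Earlier cryptographic uses of planted graphs include \cite{JP00,ABI23}.

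\textbf{Randomness in logspace:} Nisan \cite{Nis93} compared read-once and multiple access randomness. A recent preprint \cite{OAI26} proves ${\sf L}={\sf BPL}$, and \cite{CHW26} shows that reading each random bit a constant number of times adds no power to ${\sf BPL}$. These statements do not cover our reductions, which may read a bit polynomially often, and we do not use them. Multiple access randomness can be removed under exponential non-uniform lower bounds \cite{KvM02}, and its worst-case derandomization is characterized by other hardness assumptions in \cite{PR23}. We know of no derivation of those assumptions from uniform logspace hardness of planted clique.

\section{Technical Preliminaries}

We write $\log$ for the base $2$ logarithm and $[n]=\{1,\dots,n\}$. A graph on $[n]$ is a bit string indexed by the pairs in $[n]$. The distribution $\G(n,1/2)$ is uniform. The distribution $\G(n,1/2,k)$ is obtained from it by setting to $1$ all pairs inside a uniformly random $k$-set, called the planted set. The problem $\PCD(n,k)$ is to distinguish the two, given $n$, $k$ and the graph. The \emph{advantage} of an algorithm between two distributions is the absolute difference of its acceptance probabilities.

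\begin{definition}[Algorithms]
A \emph{randomized logspace algorithm} runs in logarithmic space and polynomial time, may reread its input, and reads polynomially many random bits once each. A \emph{multiple access} randomized logspace algorithm may also reread the random bits. Long outputs go to a write-only tape.
\end{definition}

The second model contains the first. We will often use that a composition of a constant number of logspace computable maps is logspace computable.

\begin{conjecture}[{\sf PC-Conj-Space}, {\cite[Conjecture 5.1]{Mar21}}]\label{conj}
For all non-decreasing sequences $n\to\infty$ and $k=O(n^{1/2-\delta})$, where $\delta>0$ is constant, every randomized logspace algorithm has advantage $o(1)$ for $\PCD(n,k)$.
\end{conjecture}

\begin{definition}[The assumption $\Rec(\alpha)$]
For $0<\alpha<1/2$, $\Rec(\alpha)$ states that there is an integer $a\ge1$ with the following property. For every deterministic logspace algorithm and all sufficiently large $N$, given $N$, $K=\lceil N^\alpha\rceil$ and $G\sim\G(N,1/2,K)$, the algorithm fails to output the planted set with probability at least $N^{-a}$.
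\end{definition}

\begin{definition}[Scales]
Fix $\alpha$ and $a$ as above, and any integer $q\ge 8/\alpha$. A \emph{scale} is a power of two $b$. It determines
\[
N=b^q,\qquad K=\lceil N^\alpha\rceil\ge b^8,\qquad N_1=N/b,\qquad N_2=N/b^2,\qquad N_3=N/b^3 .
\]
A quantity is \emph{negligible} if it is $N^{-\omega(1)}$. Every fixed power of $\log N$ is $o(b)$, so $e^{-\Omega(b)}$ is negligible.
\end{definition}

\begin{definition}[Tests and samplers]
A \emph{test} $T$ is a machine that uses $O(\log N)$ space and outputs a bit. It has multiple access to $1^N$, an advice string $z$ of $O(\log N)$ bits, an input of $\poly(N)$ bits, and $\poly(N)$ uniform random bits. The implicit constants depend only on the machine. We write $T_z$ to display the advice. A \emph{sampler} is a machine of the same kind that has no input and outputs a string. For a test on $N_2$-vertex graphs, put
\[
Q(T)=\Pr_{Y\sim\G(N_2,1/2)}[T(Y)=1],\qquad P_k(T)=\Pr_{Y\sim\G(N_2,1/2,k)}[T(Y)=1].
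\]
A map \emph{fools} a test if the test has negligible advantage between the output of the map on a uniform seed and a uniform string.
\end{definition}

All statements about tests and samplers are uniform in the advice. That is, negligible bounds and the threshold in ``for large $b$'' may depend on the machine and on named constants, but not on $z$. The algorithms in $\Rec(\alpha)$ receive no advice.

\begin{definition}[Random embedding]
For a graph $Y$ on $[m]$ and $n\ge 2m$, the random graph $X=\Emb_n(Y)$ is obtained by choosing a uniform injection $\pi:[m]\to[n]$, setting $X_{\pi(e)}=Y_e$ for all pairs $e$ in $[m]$, and filling the other pairs with independent uniform bits.
\end{definition}

Embedding maps $\G(m,1/2)$ to $\G(n,1/2)$, and $\G(m,1/2,k)$ to $\G(n,1/2,k)$. Our machines sample injections, and hence planted sets, by Lemma~\ref{lem:inj}. Thus one embedding costs at most $n^2+O(m\log^3N)$ random bits. The sampling error changes the mean of any polynomially bounded quantity by a negligible amount, and we absorb it into the accuracy of our estimates.

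For a set $S$ of pairs, let $\chi_S(Y)=(-1)^{\sum_{e\in S}Y_e}$. We write $f=\sum_S\hat f(S)\chi_S$. Norms of functions are taken under the uniform distribution.

\section{Harvesting Randomness and Amplifying Hardness}\label{sec:harvest}

\begin{lemma}[Quadratically many random bits from the input]\label{lem:harvest}
There is a logspace computable map from graphs $G$ on $[N]$ to strings $R$ of length $\Omega(N^2)$ with the following property for large $b$. Let $G\sim\G(N,1/2,K)$ have planted set $C$, and let $G_*$ be the restriction of $G$ to the pairs that meet $[N/2]$. Then $(C,G_*,R)$ is within total variation distance $N^{-a-1}$ of $(C,G_*,U)$, where $U$ is an independent uniform string.
\end{lemma}
\begin{proof}
Form $\lfloor N/(8a+16)\rfloor$ disjoint groups of $2a+4$ consecutive vertices in the last quarter of $[N]$. For each group $B$ and each vertex $u$ in the third quarter, output $\bigoplus_{v\in B}G_{uv}$. These parities involve disjoint sets of pairs, none of which meets $[N/2]$. For large $b$ we have $K\le\sqrt N$, so some group lies inside $C$ with probability at most $N(K/N)^{2a+4}\le N^{-a-1}$. Given any other value of $C$, every parity involves an unplanted pair, so $R$ is uniform and independent of $G_*$.
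\end{proof}

\begin{lemma}[Rare events stay rare after planting]\label{lem:rare}
Assume $\Rec(\alpha)$ and put $\kappa=2a+8$. Let $T$ be a test on $N_2$-vertex graphs that uses at most $N^2/b$ random bits, and let $c\ge1$ be an integer. For large $b$, all advice strings $z$, and all $1\le k\le K/b^4$,
\[
Q(T_z)\le N^{-c-\kappa}\quad\Longrightarrow\quad P_k(T_z)\le N^{-c}.
\]
\end{lemma}
\begin{proof}
Put $\eta=N^{-c}$ and $\xi=N^{-c-\kappa}$. Suppose that at infinitely many scales some pair $(z,k)$ violates the implication. We give a deterministic logspace algorithm that recovers the planted set $C$ of $G\sim\G(N,1/2,K)$ with failure probability below $N^{-a}$ at all large such scales. We first describe it with an independent multiple access random string, of which the two stages use disjoint parts.

\textbf{Stage 1: finding the advice.} There are $\poly(N)$ pairs $(z,k)$ with $k\le K/b^4$. Sampling a null or planted graph on $[N_2]$ and running $T_z$ on it takes $O(N^2/b)$ random bits. By Lemma~\ref{lem:pairwise} and a union bound, one string of $O(N^2\log N/b)$ bits gives estimates of all the $Q(T_z)$ and $P_k(T_z)$ to within $\xi$, except with probability $N^{-a-1}$. Store the first pair whose estimate of $Q$ is at most $2\xi$ and whose estimate of $P_k$ is at least $\eta-\xi$, and halt if there is none. If the estimates are accurate, such a pair exists, and the stored pair satisfies
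\begin{equation}\label{eq:good}
Q(T_z)\le3\xi,\qquad P_k(T_z)\ge\eta/2 .
\end{equation}
This stage does not read $G$. We condition on a stored pair that satisfies \eqref{eq:good}.

\textbf{Stage 2: classifying the vertices.} Split $[N_2]$ into $b$ consecutive blocks $B_1,\dots,B_b$ of size $N_3$. For $v\in[N]$, $i\in[b]$ and $j\ge1$, let $Y_{v,i,j}$ be the subgraph of $G$ induced on the first $j$ non-neighbors of $v$ in $B_i\setminus\{v\}$, provided that there are this many. There are at most $N^2$ such triples $(v,i,j)$. A \emph{trial} for a triple runs $T_z$ on $\Emb_{N_2}(Y_{v,i,j})$, which takes $O(N^2/b)$ random bits. For each triple, run $M=N^{c+a+3}-1$ pairwise independent trials, using the same $M$ random strings for all triples. By Lemma~\ref{lem:pairwise}, this needs $O(N^2\log N/b)$ bits and logarithmic space. Output $v$ if and only if all trials for all triples $(v,i,j)$ reject.

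\textbf{Clique vertices are output.} Condition on $C$, on a vertex $v$ being in $C$, and on the pairs between $v$ and the blocks. No non-neighbor of $v$ lies in $C$, so each $Y_{v,i,j}$ is a uniform graph. Each trial therefore accepts with probability at most $4\xi$, including the sampling error. The probability that some clique vertex is missed is at most $N^2\cdot M\cdot4\xi\le4N^{-a-3}$.

\textbf{Other vertices are not output.} Fix $v$ and condition on $v\notin C$. Each $|C\cap B_i|$ is hypergeometric with mean at least $K/(2b^3)$. Each vertex of $C$ is a non-neighbor of $v$ independently with probability $1/2$. By Chernoff bounds, except with probability $b\,e^{-\Omega(K/b^3)}$, every block contains at least $K/(16b^3)\ge k$ non-neighbors of $v$ that lie in $C$. Condition on values of $C$ and of the pairs between $v$ and the blocks for which this holds.

For each $i$ there is then an index $j_i$ such that $Y_i:=Y_{v,i,j_i}$ contains exactly $k$ vertices of $C$. The graphs $Y_1,\dots,Y_b$ are independent. Each has at most $N_2/b$ vertices, has a clique on a fixed $k$-set, and is uniform elsewhere. By \eqref{eq:good} and Lemma~\ref{lem:embed},
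\[
\Pr_{Y_i}\Big[\Pr[T_z(\Emb_{N_2}(Y_i))=1\mid Y_i]<\eta/4\Big]\le\sqrt{2\ln(2/\eta)/b}\le\tfrac12 .
\]
So except with probability $2^{-b}$, there is an $i$ for which a trial on $Y_i$ accepts with probability $p\ge\eta/5$, again including the sampling error. By Chebyshev's inequality, all $M$ trials on this graph reject with probability at most $1/(Mp)\le10N^{-a-3}$. Summing over $v$, the probability that some vertex outside $C$ is output is at most $11N^{-a-2}$.

\textbf{Removing the random string.} The algorithm reads only $G_*$ and $O(N^2\log N/b)=o(N^2)$ random bits. Take these bits from Lemma~\ref{lem:harvest}. The result is a deterministic logspace algorithm without advice. Its failure probability is at most $2N^{-a-1}+11N^{-a-2}+4N^{-a-3}<N^{-a}$ at infinitely many scales, which contradicts $\Rec(\alpha)$.
\end{proof}

\section{Stretching Multiple Access Randomness}\label{sec:prg}

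Throughout this section we assume $\Rec(\alpha)$.

\subsection{One patch}

\begin{definition}[Patch]
Let $k_0=b^4$. A \emph{patch} consists of three independent objects: a uniform injection $\tau:[k_0]\to[N_2]$, a uniform injection $\sigma:[k_0]\to[N_1]$, and a graph $W$ on $[N_2]$ with $k_0$-wise independent uniform edge indicators, constructed as follows. Identify the pairs in $[N_2]$ with distinct elements of the field of order $N^2$, choose a uniform polynomial of degree less than $k_0$ over this field, and let $W_e$ be the first bit of its value at $e$.

To \emph{apply} the patch to a graph $X$ on $[N_1]$, overwrite $X_{\sigma(e)}$ with $W_{\tau(e)}$ for every pair $e$ in $[k_0]$.
\end{definition}

Field elements have $2\log N$ bits, and an irreducible polynomial defining the field can be found by exhaustive search. Horner's rule therefore computes $W_e$ in logspace. By Lemma~\ref{lem:inj}, a patch can be sampled in logspace, with negligible error, from $O(k_0\log^3N)$ bits. For large $b$ this is at most $b^5$.

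\begin{lemma}[A patch can be detected only with negligible advantage]\label{lem:patch}
Let $D$ be a test on $N_1$-vertex graphs that uses at most $2N_1^2$ random bits. Then $D$ has negligible advantage between a uniform graph and a uniform graph to which an independent patch has been applied.
\end{lemma}
\begin{proof}
Fix an integer $c\ge1$, and put
\[
\epsilon=N^{-c},\qquad \zeta=N^{-2c-\kappa-1},\qquad w=q(4c+\kappa+1),\qquad d=\tbinom w2 .
\]
We show that the advantage is at most $7\epsilon$ for large $b$.

For a graph $Z$ on $[N_2]$, let $f(Z)=\Pr[D(\Emb_{N_1}(Z))=1]$. Then $D$ accepts a uniform graph with probability $\hat f(\emptyset)$. Let $Y\sim\G(N_2,1/2,k_0)$, with planted set $\tau([k_0])$ for a uniform injection $\tau$. Let $W$ be as in a patch, and set
\[
Z^*=Y\oplus W\oplus\mathbf 1 .
\]
Given $\tau$ and $W$, the graph $Z^*$ agrees with $W$ inside $\tau([k_0])$ and is uniform elsewhere. If $\pi$ is the injection used to embed $Z^*$, then $\sigma=\pi\circ\tau$ is uniform and independent of $(\tau,W)$. So $\Emb_{N_1}(Z^*)$ is distributed as a uniform graph with one patch applied, and the advantage of $D$ is $|\E f(Z^*)-\hat f(\emptyset)|$.

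\textbf{The low degree part.} Let $\flo=\sum_{|S|\le d}\hat f(S)\chi_S$ and $\fhi=f-\flo$. For large $b$ we have $k_0\ge2d$. Conditioning on $Y$ then shows that any $2d$ coordinates of $Z^*$ are uniform. Hence $\E\flo(Z^*)=\hat f(\emptyset)$ and $\E\flo(Z^*)^2=\|\flo\|_2^2\le1$. It follows that the advantage equals $|\E\fhi(Z^*)|$. Since $0\le f\le1$, it also follows that
\begin{equation}\label{eq:second}
\E\fhi(Z^*)^2\le4 .
\end{equation}

\textbf{The high degree part under the null.} A set of more than $d$ pairs spans more than $w$ vertices. Lemma~\ref{lem:fourier} gives $\|\fhi\|_2^2\le b^{-w}$. So for a uniform graph $U$ on $[N_2]$,
\begin{equation}\label{eq:null}
\Pr[|\fhi(U)|>\epsilon]\le b^{-w}/\epsilon^2=\zeta .
\end{equation}

\textbf{The high degree part after planting.} For every fixed $Z$,
\[
\fhi(Z)=\E\Big[D(\Emb_{N_1}(Z))-D(\Emb_{N_1}(U))\sum_{|S|\le d}\chi_S(U)\chi_S(Z)\Big].
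\]
Since $d$ is constant, the quantity in brackets is a polynomially bounded integer that can be computed in logspace from $Z$ and $O(N_1^2)$ random bits. By Lemma~\ref{lem:pairwise}, we can estimate $\fhi(Z)$ to within $\epsilon$, with failure probability at most $\zeta$, from $O(N_1^2\log N)$ bits.

Define a test $T$ with the same advice as $D$. On input $Y$, it samples $W$, estimates $\fhi(Y\oplus W\oplus\mathbf1)$, and accepts if the estimate exceeds $2\epsilon$ in absolute value. For large $b$ it uses at most $bN_1^2=N^2/b$ random bits. If $Y$ is uniform then so is $Y\oplus W\oplus\mathbf1$, and \eqref{eq:null} gives $Q(T)\le2\zeta\le N^{-2c-\kappa}$. As $k_0\le K/b^4$, Lemma~\ref{lem:rare} gives $P_{k_0}(T)\le\epsilon^2$ for large $b$. Therefore
\[
\Pr[|\fhi(Z^*)|>3\epsilon]\le\epsilon^2+\zeta\le4\epsilon^2 .
\]
By \eqref{eq:second} and Cauchy--Schwarz, $\E|\fhi(Z^*)|\le3\epsilon+\sqrt{4\cdot4\epsilon^2}=7\epsilon$.
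\end{proof}

\subsection{Covering a graph with patches}

\begin{definition}[The generator $\Gamma_b$]
Let $s(b)=b^{2q-4}$ and $J=b^{2q-9}$. Split a seed of $s(b)$ bits into $J$ strings of length $b^5$, and sample one patch from each. Apply the patches in order to the empty graph on $[N_1]$. The output of $\Gamma_b$ consists of the first $b^{2q-3}$ edge indicators of the resulting graph.
\end{definition}

For large $b$ this is well defined, because $\binom{N_1}2\ge b^{2q-3}$. To compute an output bit, scan the patches for the last one that covers the corresponding pair. This takes logarithmic space.

\begin{lemma}[Fixed polynomial stretch]\label{lem:step}
$\Gamma_b$ fools every test that uses at most $N_1^2$ random bits.
\end{lemma}
\begin{proof}
Regard the test $D$ as a test on graphs that ignores the remaining edge indicators. For $0\le t\le J$, let $H_t$ be a uniform graph to which patches $t+1,\dots,J$ have been applied in order. Then $H_J$ is uniform.

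A patch covers a given pair with probability at least $k_0^2/(2N_1^2)=b/(2J)$. Up to negligible sampling error, some pair is left uncovered with probability at most $N_1^2e^{-b/2}$. If all pairs are covered, the starting graph is irrelevant. So $H_0$ is within negligible total variation distance of the graph built by $\Gamma_b$.

Consider the test that takes $t$ as additional advice, applies $J-t$ fresh patches to its input, and runs $D$. It uses at most $s(b)+N_1^2\le2N_1^2$ random bits. It runs $D$ on $H_t$ if its input is uniform, and on $H_{t-1}$ if its input has one patch. Lemma~\ref{lem:patch} bounds its advantage by a negligible function that does not depend on $t$. Summing over the $J\le N^2$ values of $t$ proves the lemma.
\end{proof}

Starting from $b_0=b$, let $b_{i+1}$ be the largest power of two with $s(b_{i+1})\le b_i^{2q-3}$. For large $b$,
\[
b_i^{1+1/(2q)}\le b_{i+1}\le b_i^2 .
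\]
For a constant $h$, let $\Gamma_b^{(h)}$ apply $\Gamma_{b_0},\dots,\Gamma_{b_{h-1}}$ in turn, truncating the output of $\Gamma_{b_i}$ to $s(b_{i+1})$ bits. This map is logspace computable and has seed length $s(b)$. For a suitable $h$, its output length exceeds any prescribed polynomial in $N$.

\begin{lemma}[Arbitrary polynomial stretch]\label{lem:compose}
For every constant $h$, $\Gamma_b^{(h)}$ fools every test that uses at most $N_1^2$ random bits.
\end{lemma}
\begin{proof}
For $0\le i\le h$, let the $i$th hybrid apply $\Gamma_{b_i},\dots,\Gamma_{b_{h-1}}$, with truncations, to a uniform string of length $s(b_i)$. Hybrid $0$ is the output of the generator, and hybrid $h$ is uniform. The advantage of a test $D$ between hybrids $i$ and $i+1$ equals the advantage against $\Gamma_{b_i}$ of the machine that truncates its input, applies the later generators, and runs $D$. Given $b$ as additional advice, this machine is a test at scale $b_i$. It uses at most $b^{2q-2}\le b_i^{2q-2}$ random bits. Lemma~\ref{lem:step} at scale $b_i$ bounds its advantage by $b_i^{-\omega(1)}\le N^{-\omega(1)}$.
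\end{proof}

\subsection{Lifting the bound on randomness}

\begin{lemma}[Few random bits simulate many]\label{lem:replace}
For every test $T$ there is a test $T'$, with the same advice and only $s(b)\le N_1^2$ random bits, that has the following property. On the output of any sampler that uses at most $N_1^2$ random bits, the acceptance probabilities of $T$ and $T'$ differ negligibly.
\end{lemma}
\begin{proof}
Choose $h$ so that the output of $\Gamma_b^{(h)}$ is at least as long as the random string of $T$, and let $T'$ run $T$ with this output as its random string. Given a sampler, consider the test that on input $\rho$ draws $x$ from the sampler and runs $T$ on $x$ with random string $\rho$. It uses at most $N_1^2$ random bits of its own, so Lemma~\ref{lem:compose} applies to it.
\end{proof}

\begin{lemma}[Rare events stay rare, for all tests]\label{lem:rarefull}
Let $T$ be any test on $N_2$-vertex graphs and let $c\ge1$ be an integer. For large $b$, all $z$, and all $1\le k\le K/b^4$, if $Q(T_z)\le N^{-c-\kappa-2}$ then $P_k(T_z)\le N^{-c}$.
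\end{lemma}
\begin{proof}
Given $k$ as advice, $\G(N_2,1/2)$ and $\G(N_2,1/2,k)$ can be sampled with negligible error from at most $N_1^2$ bits. So the test $T'$ of Lemma~\ref{lem:replace} has $Q(T'_z)\le N^{-c-\kappa-1}$. Lemma~\ref{lem:rare} gives $P_k(T'_z)\le N^{-c-1}$, and hence $P_k(T_z)\le N^{-c}$.
\end{proof}

\begin{theorem}[A logspace generator from planted clique]\label{thm:prg}
Suppose that $\Rec(\alpha)$ holds for some $\alpha\in(0,1/2)$. For every integer $c\ge2$ there is a logspace computable map from $s$ bits to $s^c$ bits, defined for all $s$, such that every multiple access randomized logspace algorithm has advantage $s^{-\omega(1)}$ between its output on a uniform seed and a uniform string.
\end{theorem}
\begin{proof}
Both the output of $\Gamma_b$ and a uniform string of length $b^{2q-3}$ can be sampled from at most $N_1^2$ bits. By Lemma~\ref{lem:replace}, any test $T$ has the same advantage between them as $T'$, up to a negligible amount. Lemma~\ref{lem:step} applies to $T'$. Thus $\Gamma_b$ fools all tests, and the hybrids in the proof of Lemma~\ref{lem:compose} show that $\Gamma_b^{(h)}$ does too.

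Given a large $s$, take the largest scale $b$ with $s(b)\le s$, so that $s\le2^{2q}s(b)$. Apply $\Gamma_b^{(h)}$, for a large enough constant $h$, to the first $s(b)$ seed bits, and keep $s^c$ output bits. An algorithm that reads these bits is a test with advice $s$.
\end{proof}

\section{Logspace Hardness Without Secret Leakage}

\subsection{Planted clique detection with multiple access randomness}

\begin{theorem}[From deterministic recovery to multiple access detection]\label{thm:main}
Let $0<\alpha<1/2$ and assume $\Rec(\alpha)$. For every multiple access randomized logspace algorithm $\A$, every $\gamma>0$, all sufficiently large $n$, and all $1\le k\le n$, the advantage of $\A$ for $\PCD(n,k)$ is at most $k^{1/\alpha}/n^{1-\gamma}$.
\end{theorem}
\begin{proof}
We may assume that $k^{1/\alpha}\le n^{1-\gamma}$, as the claim is trivial otherwise. Choose the constant $q\ge8/\alpha$ so that $q/(\alpha q-4)\le1/\alpha+\gamma/4$. Let $b$ be the least power of two that is at least $\max\{k^{1/(\alpha q-4)},n^{\gamma/(4q)}\}$. For large $n$,
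\[
k\le K/b^4\qquad\text{and}\qquad n^{\gamma/4}\le N\le2^qk^{1/\alpha}n^{\gamma/4}\le n .
\]
In particular $n\le\poly(N)$. Put $t=N/n$ and $c=\lceil4/\gamma\rceil$, so that $N^{-c}\le t\le1$.

For a graph $Y$ on $[N_2]$, let $f(Y)$ be the probability that $\A$ accepts $(n,k,\Emb_n(Y))$, and let $\mu=\hat f(\emptyset)$. The advantage of $\A$ is $|\E f(Y)-\mu|$ for $Y\sim\G(N_2,1/2,k)$.

\textbf{Concentration under the null.} Let $w=q(c+\kappa+3)$ and $d=\binom w2$. Write $f=\flo+\fhi$, where $\flo$ is the part of degree at most $d$. Since $N_2/n=t/b^2$, Lemma~\ref{lem:fourier} gives
\[
\|\flo-\mu\|_2\le t/b^2,\qquad\|\fhi\|_2^2\le(t/b^2)^w\le t^2b^{-2w}.
\]
The hypercontractive inequality \cite[Theorem 9.21]{OD14} states that $\|p\|_w\le(w-1)^{d/2}\|p\|_2$ for every function $p$ of degree at most $d$ on the Boolean cube. Apply Markov's inequality to $|\flo-\mu|^w$ and to $\fhi^2$, each at deviation $t/2$. For uniform $U$ and large $b$, this gives
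\[
\Pr[|f(U)-\mu|>t]\le\big(2(w-1)^{d/2}b^{-2}\big)^w+4b^{-2w}\le b^{-w}=N^{-c-\kappa-3}.
\]

\textbf{Concentration after planting.} Let $T$ be the test with advice $(n,k)$ that estimates $f(Y)-\mu$ to within $t$, with failure probability at most $N^{-c-\kappa-3}$, and accepts if the estimate exceeds $2t$ in absolute value. It does so by applying Lemma~\ref{lem:pairwise} to the difference between the outputs of $\A$ on $\Emb_n(Y)$ and on a uniform graph. Then $Q(T)\le N^{-c-\kappa-2}$, and Lemma~\ref{lem:rarefull} gives $P_k(T)\le N^{-c}$. So for $Y\sim\G(N_2,1/2,k)$,
\[
\Pr[|f(Y)-\mu|>3t]\le2N^{-c}\le2t .
\]
Since $|f-\mu|\le1$, the advantage is at most $5t\le5\cdot2^qk^{1/\alpha}n^{\gamma/4-1}$. For large $n$ this is at most $k^{1/\alpha}n^{\gamma-1}$. All thresholds on $n$ are independent of $k$, because $k$ enters $T$ only as advice and $b\ge n^{\gamma/(4q)}$.
\end{proof}

\begin{theorem}[Equivalent forms of the logspace conjecture]\label{thm:equiv}
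The following are equivalent.
\begin{enumerate}
\item $\Rec(\alpha)$ holds for every $\alpha\in(0,1/2)$.
\item {\sf PC-Conj-Space} holds.
\item For every $\gamma>0$, every multiple access randomized logspace algorithm has advantage at most $k^2/n^{1-\gamma}$ for $\PCD(n,k)$, for all large $n$ and all $1\le k\le n$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (1)$\Rightarrow$(3), apply Theorem~\ref{thm:main} with $1/\alpha=2+\gamma/2$ and with $\gamma/2$ in place of $\gamma$. For (3)$\Rightarrow$(2), take $\gamma=\delta$.

For (2)$\Rightarrow$(1), suppose that $\Rec(\alpha)$ fails. Then some deterministic logspace algorithm recovers a planted clique of size $K=\lceil N^\alpha\rceil$ with probability more than $1-1/N$ for infinitely many $N$. Run it, and accept if its output is a $K$-clique of the input. This takes logarithmic space. A null graph contains a $K$-clique with probability at most $N^K2^{-\binom K2}=o(1)$. So the advantage tends to $1$ along this sequence of sizes, contradicting (2).
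\end{proof}

Counting edges takes logarithmic space and has advantage $\Omega(k^2/n)$ for $2\le k\le\sqrt n$ (see \cite{HS24}). So the bound in (3) is optimal up to the factor $n^\gamma$.

\subsection{Transferring hardness to other problems}

A hypothesis testing problem $\mathcal P$ is given by sequences of sets ${\sf H}_0$ and ${\sf H}_1$ of distributions on bit strings. We call $\mathcal P$ \emph{logspace hard} if every multiple access randomized logspace algorithm $\A$ satisfies
\begin{equation}\label{eq:hard}
\inf_{P\in{\sf H}_0}\Pr_{x\sim P}[\A(x)=0]+\inf_{P\in{\sf H}_1}\Pr_{x\sim P}[\A(x)=1]\le1+o(1).
\end{equation}
In particular, no randomized logspace algorithm then solves $\mathcal P$ in the sense of \cite{Mar21}.

\begin{definition}[Multiple access logspace reduction]
A \emph{multiple access logspace reduction} from $\PCD(n,k)$ to $\mathcal P$ is a multiple access randomized logspace algorithm that outputs a string. On input $\G(n,1/2)$, its output must be within total variation distance $o(1)$ of a mixture of distributions in ${\sf H}_0$. The same must hold for $\G(n,1/2,k)$ and ${\sf H}_1$.
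\end{definition}

\begin{theorem}[Every multiple access reduction transfers hardness]\label{thm:transfer}
Assume $\Rec(\alpha)$ and let $k=O(n^\beta)$ with $\beta<\alpha$. If there is a multiple access logspace reduction from $\PCD(n,k)$ to $\mathcal P$, then $\mathcal P$ is logspace hard.
\end{theorem}
\begin{proof}
Compose the reduction with $\A$, recomputing bits of the instance as needed. This is a multiple access randomized logspace algorithm for $\PCD(n,k)$. Its advantage is at least the left side of \eqref{eq:hard} minus $1+o(1)$. By Theorem~\ref{thm:main} with $\gamma<1-\beta/\alpha$, this advantage is $o(1)$.
\end{proof}

\subsection{Sparse PCA, submatrix detection, and testing almost $k$-wise independence}

We use the formulations in \cite[Section 7]{Mar21}. The parameters are part of the input.

In ${\sf SPCA}(\bar d,\bar n,\bar k,\bar\theta)$, the input is $\bar n$ independent samples from a distribution on $\mathbb R^{\bar d}$. The hypotheses are the classes $\mathcal D_0$ and $\mathcal D_1^{\bar k}(\bar\theta)$ of \cite[Section 2]{BR13}. In the first, the empirical variance in each direction concentrates around $1$. In the second, the empirical variance in some $\bar k$-sparse direction is at least $1+\bar\theta$, up to the fluctuations specified there.

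In ${\sf Submat}(\bar p,\bar k,\bar\lambda,\bar t)$, the input is a $\bar p\times\bar p$ matrix of independent unit variance Gaussians, truncated to $\bar t$ binary places. Under the null, all means are zero. Under the alternative, the means are at least $\bar\lambda$ on a submatrix with at least $\bar k$ rows and at least $\bar k$ columns, and are zero elsewhere.

A distribution on $\{0,1\}^{\bar n}$ is $(\epsilon,\bar k)$-wise independent if every pattern on every $\bar k$ coordinates has probability within $\epsilon$ of $2^{-\bar k}$. In ${\sf Indep}(\bar n,\bar k,\bar\epsilon,\bar\epsilon',\bar s)$, the input is $\bar s$ independent samples from a distribution. It is $(\bar\epsilon,\bar k)$-wise independent under the null, and is not $(\bar\epsilon',\bar k)$-wise independent under the alternative.

The next lemma records the reductions of \cite{BR13,MW15,AAK07}, as implemented in the proofs of Lemmas 7.1, 7.4 and 7.7 of \cite{Mar21}. Lemma 7.4 there is stated for partite inputs, but its proof constructs a reduction from $\PCD$. In the first item, our $n$ is the quantity $n-m$ of \cite{Mar21}.

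\begin{lemma}[The reductions of \cite{Mar21}]\label{lem:known}
Let $\delta>0$ be constant and let $n\to\infty$. Assume, as in \cite{Mar21}, that the integer parameters below form non-decreasing sequences, and that the parameters of the target instance can be computed in space $O(\log n)$. There is a multiple access logspace reduction from $\PCD(n,k)$ to each of the following problems.
\begin{enumerate}
\item ${\sf SPCA}(\bar d,\bar n,\bar k,\bar\theta)$, where $\delta<1/6$, $\mu\in[1/3,1/2-\delta)$ is constant, $n$ is even, $k=\Theta(n^{1/2-\delta})$, $n/2<\bar d\le\poly(n)$, and
\[
\bar n=\big\lceil(4n/k)^{1/(1-\mu)}\big\rceil,\qquad \bar n^\mu\le\bar k=\Big\lceil\frac{\bar nk}{4n}\Big\rceil\le\bar d^{\,0.49},\qquad\bar\theta=\frac{(\bar k-1)k}{n}.
\]
\item ${\sf Submat}(\bar p,\bar k,\bar\lambda,\bar t)$, where $n=\ell k$ for an integer $\ell$, $k=20\bar k=O(\ell^{1-\delta})$, $\bar k\to\infty$, $\bar p$ divides $n/2$, and
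\[
2k\le\bar p\le n/2,\qquad\bar t=\lceil4\log\bar p\rceil,\qquad0<\bar\lambda\le\frac{\bar p}{n\sqrt{6\log n}}.
\]
\item ${\sf Indep}(\bar n,\bar k,\bar\epsilon,\bar\epsilon',\bar s)$, where $\nu\in(0,1]$ is constant, $n$ is a power of two, $k=\omega(\log^2n)$, $k=O(n^{1/2-\delta})$, $\bar s\le\poly(\bar n)$, and
\[
\bar k=1+\log n,\qquad\bar n=2^{\bar k/\nu},\qquad\bar\epsilon=\frac{2\nu\log^2\bar n}{\bar n^\nu},\qquad\bar\epsilon'=\frac{k-2}{\bar n^\nu}.
\]
\end{enumerate}
\end{lemma}

\begin{theorem}[Logspace hardness from ordinary planted clique]\label{thm:three}
Assume {\sf PC-Conj-Space}, or equivalently $\Rec(\alpha)$ for all $\alpha\in(0,1/2)$. Then Sparse PCA, submatrix detection, and testing almost $k$-wise independence are logspace hard for all the parameters in Lemma~\ref{lem:known}.
\end{theorem}
\begin{proof}
In each case $k=O(n^\beta)$ for some $\beta<1/2$. In the second case, take $\beta=(1-\delta)/(2-\delta)$. Choose $\alpha\in(\beta,1/2)$, and combine Theorem~\ref{thm:equiv}, Theorem~\ref{thm:transfer} and Lemma~\ref{lem:known}.
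\end{proof}

These are the parameter ranges of Theorems 2, 4 and 5 of \cite{Mar21}, and they contain those of Theorems 1 and 3 there.

\section{Auxiliary Lemmas}

The first lemma adapts the permutation sampler of \cite[Lemma 8.1]{Mar21}. The second is standard.

\begin{lemma}[Sampling an injection]\label{lem:inj}
Let $2m\le n\le\poly(N)$. There is a logspace computable map from $O(m\log^3N)$ uniform bits to injections $[m]\to[n]$ whose output is within negligible total variation distance of uniform.
\end{lemma}
\begin{proof}
Read the bits as a list of $m\log^2N$ numbers in $[2^{\lceil\log n\rceil}]$. If the list contains at least $m$ distinct elements of $[n]$, map $i$ to the $i$th of them to appear. Otherwise output the inclusion map. Rescanning the list tells us whether an entry is new, so this takes logarithmic space. Until $m$ elements have appeared, each entry is a new element of $[n]$ with probability at least $1/4$. So the second case has probability at most $m(3/4)^{\log^2N}$. Conditioned on the first case, the injection is uniform by symmetry.
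\end{proof}

\begin{lemma}[Pairwise independent repetition]\label{lem:pairwise}
Let $r\le\poly(N)$.
\begin{enumerate}
\item For $t=O(\log N)$, one can compute in logspace $2^t-1$ pairwise independent uniform $r$-bit strings from $tr$ uniform bits.
\item Let $\phi(x,\rho)$ be a logspace computable integer of absolute value at most $\poly(N)$, where $\rho\in\{0,1\}^r$. For every constant $c$, a logspace machine with multiple access to $x$ and to $O(r\log N)$ random bits can estimate $\E_\rho\phi(x,\rho)$ to within $N^{-c}$, with failure probability at most $N^{-c}$ for each $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given independent uniform $\rho_1,\dots,\rho_t\in\{0,1\}^r$, take the strings $\bigoplus_{i\in I}\rho_i$ for nonempty $I\subseteq[t]$. They are uniform and pairwise independent, and $I$ fits in memory. For the second part, average $\phi$ over these strings. The running sum has $O(\log N)$ bits. If $|\phi|\le N^{c'}$ and $2^t-1\ge N^{2c'+3c}$, Chebyshev's inequality gives the claim.
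\end{proof}

The next lemma plays the role that the spectrum of vertex resampling plays in \cite{NR25}.

\begin{lemma}[Embedding damps high degrees]\label{lem:fourier}
Let $g$ map graphs on $[n]$ to $[0,1]$, and let $f(Y)=\E g(\Emb_n(Y))$ for graphs $Y$ on $[m]$. Write $V(S)$ for the set of vertices spanned by a set $S$ of pairs. For every integer $w\ge1$,
\[
\sum_{S:\,|V(S)|\ge w}\hat f(S)^2\le(m/n)^w .
\]
\end{lemma}
\begin{proof}
Averaging over the fresh edges removes every character that is not supported on the image of $\pi$. Hence $\hat f(S)=\E_\pi\hat g(\pi(S))$. By Jensen's inequality, the sum is at most
\[
\E_\pi\sum_{|V(S)|\ge w}\hat g(\pi(S))^2=\sum_{|V(S')|\ge w}\hat g(S')^2\,\Pr[V(S')\subseteq\pi([m])]\le(m/n)^w\|g\|_2^2\le(m/n)^w,
\]
where $S'$ ranges over sets of pairs in $[n]$.
\end{proof}

Finally, we prove the form of the sampler property \cite{HS23,HS24} that we need, using a standard entropy argument.

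\begin{lemma}[Most planted graphs inherit the acceptance probability]\label{lem:embed}
Let $k\le m\le n/2$. Let $g$ map graphs on $[n]$ to $[0,1]$ and have mean $\eta>0$ under $\G(n,1/2,k)$. Let $Y$ be a graph on $[m]$ that has a clique on a fixed $k$-set $C$ and is uniform elsewhere. Then
\[
\Pr_Y\Big[\E[g(\Emb_n(Y))\mid Y]<\eta/2\Big]\le\sqrt{2(m/n)\ln(1/\eta)} .
\]
\end{lemma}
\begin{proof}
For a random bit string $V$, let $\Delta(V)$ be its relative entropy from the uniform distribution, in nats. The chain rule gives $\Delta(V)=\sum_e(\ln2-H(V_e\mid V_{<e}))$, and every term is nonnegative. Since conditioning does not increase entropy, $\Delta(V_I)$ is at most the sum of the terms with $e\in I$. So if a random set $I$ contains each coordinate with probability at most $\lambda$, then
\begin{equation}\label{eq:shearer}
\E_I\,\Delta(V_I)\le\lambda\,\Delta(V).
\end{equation}

Let $X=\Emb_n(Y)$, with injection $\pi$, and let $\sigma$ be the restriction of $\pi$ to $C$. Let $\mathcal E$ be an event that has probability $g(X)$ given $(Y,\pi,X)$. Since $X\sim\G(n,1/2,k)$, we have $\Pr[\mathcal E]=\eta$. Let $F$ be the set of pairs in $[m]$ not contained in $C$, and let $F_\sigma$ be the set of pairs in $[n]$ not contained in $\sigma(C)$.

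Given $\pi$, the graph $X$ has a clique on $\sigma(C)$ and is uniform on $F_\sigma$. This law depends only on $\sigma$. So given $\sigma$ and $\mathcal E$, the injection $\pi$ is a uniform extension of $\sigma$ and is independent of $X$. A pair in $F_\sigma$ has an endpoint outside $\sigma(C)$, so it lies in $\pi(F)$ with probability at most $(m-k)/(n-k)\le m/n$. Also $Y_F=X_{\pi(F)}$. Convexity of $\Delta$ and \eqref{eq:shearer} give
\[
\Delta(Y_F\mid\mathcal E)\le\frac mn\,\E_{\sigma\mid\mathcal E}\,\Delta(X_{F_\sigma}\mid\sigma,\mathcal E)\le\frac mn\ln\frac1\eta .
\]
For the last step, the chain rule bounds the expectation by the relative entropy of the law of $(\sigma,X)$ given $\mathcal E$ from its unconditional law. The ratio of these two laws is at most $1/\eta$.

By Pinsker's inequality, conditioning on $\mathcal E$ moves the law of $Y$ by at most $\sqrt{(m/2n)\ln(1/\eta)}$ in total variation. Let $\mathcal B$ be the event in the statement. Bayes' rule gives $\Pr[\mathcal B\mid\mathcal E]\le\Pr[\mathcal B]/2$. So $\Pr[\mathcal B]/2$ is at most this distance, which proves the lemma.
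\end{proof}

\end{document}
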